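# Minimax-Optimal Offline Imitation from Observations via Leaky State-Occupancy Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** SMODICE (Ma et al., 2022) imitates an expert offline by minimizing an upper bound on the KL-divergence between state occupancies. The slack in this bound does not shrink with more data. We give a tabular algorithm, Leaky SMODICE, that optimizes the divergence itself, the SMODICE KL bound, or any interpolation between the two. It competes with all policies at once, using finitely many expert states and transition data of arbitrary coverage. The expert may have different dynamics from the imitator. A lower bound shows that every term of the guarantee is necessary up to logarithms. We also improve the error bound for the closed-form SMODICE value function from $\tilde O(H^4D_{\min}^{-2}\sqrt{S/n})$ to $\tilde O(\sqrt{H^3/(nD_{\min})})$, which is optimal.

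## 1 Introduction

In offline imitation learning from observations, a learner receives states visited by an expert and a separate log of transitions. A natural goal, meaningful even when the expert has a different body, is
$$\min_\pi \mathrm{KL}(d^\pi(s)\,\|\,d^E(s)).\tag{1}$$
Theorem 1 of Ma et al. (2022) bounds this objective by
$$\mathbb E_{s\sim d^\pi}\Big[\log\frac{d^O(s)}{d^E(s)}\Big]+\mathrm D_f(d^\pi(s,a)\,\|\,d^O(s,a))\tag{2}$$
for any $f$-divergence $\mathrm D_f\ge\mathrm{KL}$, where $d^O$ is the offline occupancy. Their algorithm minimizes (2) through a dual problem in one value function.

This leaves two gaps. A minimizer of (2) can be far from optimal for (1). Moreover, their finite-sample result (Theorem 4) concerns the value function only, takes $d^E$ as known, and needs samples at every state-action pair.

We close both gaps in finite MDPs. In place of a fixed regularizer, we use an empirical model that *leaks*: each transition loses probability mass at a rate set by its sample count, and lost mass is charged a fixed price. The charge discourages poorly covered behavior and vanishes as data accumulate.

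Our contributions are: (i) an oracle inequality with leading constant one for (1) and its regularized versions, with no coverage assumption and no minimum sample size; (ii) a matching lower bound; and (iii) the optimal error rate for the closed-form SMODICE value function.

**Pedagogical example.** Take states and actions $\{0,1\}$, where action $a$ leads to state $a$. Let $d^E$ and the initial distribution be uniform, so the uniform policy has zero divergence. Suppose the behavior policy $\pi^O$ plays action $0$ with probability $\eta$.

At $\pi^O$, (2) is at most $\log2$. By the chain rule, a minimizer $\pi$ of (2) therefore satisfies $\mathbb E_{d^\pi}\mathrm{KL}(\pi\|\pi^O)\le\log2$. It thus plays action $0$ with frequency at most $2\log2/\log(1/\eta)$. As $\eta\to0$, we get $d^\pi(0)\to(1-\gamma)/2$, and its divergence is at least $\gamma^2/2-o(1)$. This holds for every admissible $f$, with infinite data.

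## 2 Preliminaries

**Markov decision processes.** There are $S$ states, $A$ actions, an unknown kernel $T$, a known initial distribution $\mu_0$, and a discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. Policies are stationary, and $d^\pi$ is the normalized discounted occupancy.

We write $\langle d,f\rangle=\sum_{s,a}d(s,a)f(s,a)$, $|d|=\langle d,1\rangle$, and $f_\pi(s)=\sum_a\pi(a|s)f(s,a)$. The symbol $\lesssim$ hides absolute constants.

**Divergences.** For nonnegative vectors, let
$$\Psi(x,y)=\sum_i\Big(x_i\log\frac{x_i}{y_i}-x_i+y_i\Big),\qquad \Delta(x,y)=\sum_i\frac{(x_i-y_i)^2}{x_i+y_i}.$$
On probability vectors, $\Psi=\mathrm{KL}$. For occupancies, both refer to state marginals unless we say otherwise.

**Offline imitation learning.** The learner sees $M\ge1$ independent states from $d^E$, which need not be the occupancy of any policy. Independently, it sees $n(s,a)\ge0$ independent draws from each $T(\cdot|s,a)$. The counts are arbitrary and sum to $N$. The *effective sample sizes* of a policy are defined by
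$$\frac1{n_\pi}=\mathbb E_{d^\pi}\frac1{1+n(s,a)},\qquad \frac1{m_\pi}=\mathbb E_{d^\pi}\frac1{1+Md^E(s)}.$$
If the logged pairs are i.i.d. from $d^O$, we condition on them, and $\mathbb E[1/n_\pi]\le\frac1{N+1}\sum_{s,a}d^\pi(s,a)/d^O(s,a)$.

## 3 The Leaky SMODICE Algorithm

We state the objective and the guarantee, describe the three steps of the algorithm, and then return to the closed form of Ma et al. All proofs are in Appendix A.

### 3.1 Tempered State-Matching

Given a reference policy $\pi^O$, let $k_\pi(s)=\mathrm{KL}(\pi(\cdot|s)\|\pi^O(\cdot|s))$. For $\alpha\in[0,1]$, define
$$F_\alpha(\pi)=\mathrm{KL}(d^\pi(s)\|d^E(s))+\alpha\langle d^\pi,k_\pi\rangle.$$
Then $F_0$ is the objective in (1). When $\pi^O$ is the behavior policy, $F_1$ equals (2) with $\mathrm D_f=\mathrm{KL}$, the tightest bound in that family.

**Assumption 1.** A number $L\ge1$ is known such that $d^E(s)\ge e^{-L}$ and $\pi^O(a|s)\ge e^{-L}$ for all $s,a$.

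This keeps the objective bounded. It places no restriction on the counts, and for $\alpha=0$ one may take $\pi^O$ uniform. For $\delta\in(0,1)$, put $\iota=2L+\log(SAH(N+2)/\delta)$.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, the output $\hat\pi$ of Algorithm 1 satisfies, for all policies $\pi$ simultaneously,*
$$F_\alpha(\hat\pi)-F_\alpha(\pi)\lesssim\iota^7\left[\frac1{m_\pi}+\frac{SH}{n_\pi}+\min\left\{\sqrt{\frac{HF_\alpha(\pi)}{n_\pi}},\ \frac{H^2}{\alpha n_\pi}\right\}\right].$$

For $\alpha=0$, the minimum is its first entry, and the theorem is a guarantee for (1) itself. If some $\pi$ reproduces $d^E$, it gives
$$\mathrm{KL}(d^{\hat\pi}\|d^E)=\tilde O(S/M+SH/n_\pi).$$
A mismatched expert slows the rate in the transition data to $n_\pi^{-1/2}$, but the rate in the expert data remains $1/m_\pi$. For $\alpha=1$, the SMODICE objective is minimized to within $\tilde O(1/m_\pi+(SH+H^2)/n_\pi)$.

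### 3.2 Target Estimation

A lower confidence bound takes the place of the discriminator. Let $M(s)$ count the expert samples at $s$, and let $u=2\log(4S/\delta)$. Set
$$\hat q(s)=\max\Big\{e^{-L},\ \tfrac1M\big(\sqrt{M(s)}-\sqrt u\big)_+^2\Big\},\qquad q=\hat q/|\hat q|.\tag{3}$$

### 3.3 Dual Value Function Training

Let $\tau=1/(N+2)$, $\mu=(1-\tau)\mu_0+\tau q$, and $c=500\iota$. For a pseudo-count $\kappa$, define the substochastic kernel
$$\hat T(s'|s,a)=\frac{n(s,a,s')}{n(s,a)+\kappa}.$$
We solve the convex program
$$\begin{aligned}J_\kappa=\min_{d\ge0}\ &\Psi(d,q)+\alpha\langle d,k_{\pi}\rangle+c(1-|d|)\\ \text{s.t. }&\sum_ad(s,a)=(1-\gamma)\mu(s)+\gamma\sum_{\bar s,\bar a}\hat T(s|\bar s,\bar a)d(\bar s,\bar a)\quad\forall s,\end{aligned}\tag{4}$$
where $\pi(a|s)=d(s,a)/d(s)$. Let $\hat\pi_\kappa$ be the policy of a minimizer. As in SMODICE, one value function suffices.

**Theorem 2.** *Let $\mathsf A_V(s)=\alpha\log\sum_a\pi^O(a|s)e^{\gamma\hat TV(s,a)/\alpha}-V(s)$, read as $\max_a\gamma\hat TV(s,a)-V(s)$ when $\alpha=0$. Then*
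$$J_\kappa=c+1-\min_{V\in\mathbb R^S}\Big\{(1-\gamma)\mathbb E_\mu V+\mathbb E_q\,e^{c+\mathsf A_V}\Big\}.$$
*At a minimizing $V$, the optimal state marginal is $qe^{c+\mathsf A_V}$. If $\alpha>0$, then $\hat\pi_\kappa\propto\pi^Oe^{\gamma\hat TV/\alpha}$. If $\alpha=0$, any feasible $d$ with this marginal is optimal.*

### 3.4 Policy Selection

Fix a sufficiently large absolute constant $C_0$, and put $\beta_\kappa=C_0\iota^4/\kappa$. Call $\kappa$ *large* if $H\beta_\kappa\le\alpha$, and *small* otherwise.

**Algorithm 1 (Leaky SMODICE).**

1. Compute $q$ by (3).
2. Solve (4) for $\kappa=2^jC_0S\iota^4$, $j=0,\dots,\lceil\log_2(N+1)\rceil$, stopping after the first large $\kappa$.
3. Give each small $\kappa$ the score $(1+2\beta_\kappa)J_\kappa$. Give the large one, if any, the score $J_\kappa/(1+\beta_\kappa)$.
4. Return $\hat\pi=\hat\pi_{\hat\kappa}$, where $\hat\kappa$ has the lowest score.

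### 3.5 The Closed-Form Value Function

Let $d^O$ be the true occupancy of a behavior policy, $D=\operatorname{diag}(d^O)$, and $D_{\min}=\min_{s,a}d^O(s,a)>0$. Put $R(s)=\log(d^E(s)/d^O(s))$ and $\Lambda V(s,a)=\gamma TV(s,a)-V(s)$. The $\chi^2$ closed form of Ma et al. is
$$V^*=-(\Lambda^\top D\Lambda)^{-1}\big((1-\gamma)\mu_0+\Lambda^\top D(1+R)\big).$$
Let $\hat V$ be the same expression with $T$ replaced by the ordinary empirical kernel from $n$ samples per pair. As in their Theorem 4, $D$ and $R$ are held fixed. Write $\|\cdot\|$ for the $L^2(d^O)$ norm and $\lambda=1+\log(SA/\delta)$.

**Theorem 3.** *There is an absolute constant $C$ such that, if $n\ge CHS\lambda/D_{\min}$, then with probability at least $1-\delta$,*
$$\|\hat V-V^*\|_\infty\lesssim(1+\|R\|)\sqrt{\frac{H^3\lambda}{nD_{\min}}}.$$
*Conversely, let $D_{\min}\le1/48$ and $n\ge H/D_{\min}$. Every estimator of $V^*$, even one given $d^O$ and $d^E$, has error $\gtrsim\sqrt{H^3/(nD_{\min})}$ with probability at least $1/4$ on some five-state instance with $\|R\|_\infty\le1$.*

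Their bound has order $(2+R_{\max})H^4D_{\min}^{-2}\sqrt{S\lambda/n}$ and assumes a bound on $\|(\Lambda^\top D\Lambda)^{-1}\|_\infty$. For bounded $R$, Theorem 3 gains a factor $H^{5/2}D_{\min}^{-3/2}\sqrt S$. It replaces the matrix assumption by the flow equation for $d^O$. Below our threshold on $n$, their bound is already of larger order than $\|V^*\|_\infty$.

## 4 Limits of Offline Imitation from Observations

Every term of Theorem 1 is necessary.

**Theorem 4.** *Let $S\ge4$, $H\ge10^4$, and $\alpha\in[0,1]$. Let $m\ge1$ and $n\ge SH$ be integers, and let $\frac\alpha H(\frac1m+\frac{SH}n)\le\bar F\le1$. For every algorithm, there are an instance with $S$ states, two actions and $L=O(\log n)$, and a policy $\pi$ with $F_\alpha(\pi)\le\bar F$, $m_\pi\ge m$ and $n_\pi\ge n$, such that*
$$\mathbb E F_\alpha(\hat\pi)-F_\alpha(\pi)\gtrsim\frac1m+\frac{SH}n+\min\left\{\sqrt{\frac{H\bar F}n},\ \frac{H^2}{\alpha n}\right\}.$$

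Some lower restriction on $\bar F$ is needed when $\alpha>0$, since $\bar F=0$ would make the known policy $\pi^O$ optimal.

## 5 Related Work

**Offline imitation learning.** The closest work is Ma et al. (2022). Tunable regularization already appears in LobsDICE (Kim et al., 2022) and PW-DICE (Yan et al., 2023). ReCOIL and DILO (Sikchi et al., 2023; 2024) avoid the coverage assumption by matching mixtures. These are population-level reformulations. MILO (Chang et al., 2021) has finite-sample guarantees under partial coverage, but it uses expert actions and bounds the return. We know of no earlier minimax rate for (1) from expert samples and offline transitions.

**Convex objectives and fast rates.** Hazan et al. (2019) and Tiapkin et al. (2023) optimize occupancy entropy with online interaction. Zhou et al. (2026) prove fast rates for regularized adversarial imitation with interaction and expert actions. Liu (2026) treats offline KL-regularized RL with a fixed reward, obtaining slow and fast regimes under a coverage coefficient essentially equal to $N/n_\pi$. In our problem the effective reward depends on the learner's own occupancy, which produces the term $SH/n_\pi$.

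**Techniques.** Pessimism through an absorbing state is used in MOReL (Kidambi et al., 2020), and our leak is a graded version of it. Theorem 2 is a standard duality computation (Nachum and Dai, 2020). Lemma 3 is a form of the total-variance argument of Azar et al. (2013). Lemma 4 is an occupancy version of the Hellinger change of measure used by Foster et al. (2021). The lower bounds use the methods of Assouad and Le Cam.

## 6 Conclusion

State-occupancy matching can be solved offline at the minimax rate, without the bias of the SMODICE bound and with a dual of the same kind. Our results are tabular and assume independent next-state samples. We have not optimized the constants or the power of $\iota$, which includes $L$. Targets with zeros, such as raw success examples, must be smoothed to meet Assumption 1.

## A Proofs

### A.1 Technical Lemmas

**Lemma 1.** *For nonnegative scalars, and hence after summing over coordinates:*

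- *(a) $(\sqrt x-\sqrt y)^2\le\Delta(x,y)\le2\Psi(x,y)$ and $\Delta(x,z)\le4\Delta(x,y)+4\Delta(y,z)$.*
- *(b) If $x\le e^\iota y$, then $\Psi(x,y)\le6\iota\Delta(x,y)$ and $x\log^2(x/y)\le12\iota^2\Psi(x,y)$.*

*For vectors, $\langle x-y,f\rangle^2\le\Delta(x,y)\langle x+y,f^2\rangle$. If $f\ge0$, then also $\langle x-y,f\rangle\le\sqrt{2\Delta(x,y)\langle x,f^2\rangle}$.*

*Proof.* Part (a) follows from $(\sqrt x-\sqrt y)^2\le\Delta\le2(\sqrt x-\sqrt y)^2$ and the Taylor bound $\Psi\ge(x-y)^2/(2\max(x,y))$.

For (b), if $x>2y$, then $\Delta\ge x/6$, which gives both claims. If $x\le2y$, then $\Psi\le(x-y)^2/y\le3\Delta$. Moreover, $x\log^2(x/y)$ is at most $2(x-y)^2/y\le6\Delta$ for $y\le x\le2y$, and at most $4(\sqrt y-\sqrt x)^2$ for $x\le y$.

The last claims are Cauchy–Schwarz, applied in the second case to the coordinates with $x_i>y_i$. ∎

**Lemma 2.** *If $X$ is binomial with mean $x$, then $|\sqrt X-\sqrt x|\le\sqrt{2t}$ with probability at least $1-2e^{-t}$.*

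*Proof.* With this probability, the Chernoff and Bernstein inequalities give $x-\sqrt{2xt}\le X\le x+\sqrt{2xt}+t$, which implies the claim. ∎

Let $P$ be a substochastic kernel. The occupancy $d$ of $\pi$ under $P$, started from $\mu$, satisfies the flow identity
$$\langle d,W-\gamma PW\rangle=(1-\gamma)\mathbb E_\mu W\quad\text{for all }W\in\mathbb R^S.$$
The *value* of $f\in\mathbb R^S$ under $(\pi,P)$ is the solution of $W=f+\gamma(PW)_\pi$. Define
$$\Gamma_PW(s,a)=\sum_{s'}P(s'|s,a)(W(s')-W(s))^2.$$

**Lemma 3.** *For every $W$,*
$$(1-\gamma)\langle d,W^2\rangle+\gamma\langle d,\Gamma_PW\rangle\le2\langle d,W(W-\gamma PW)\rangle.$$

*Proof.* Expand the square in $\Gamma_PW$. Use $P1\le1$ and $\gamma\langle d,P(W^2)\rangle\le\langle d,W^2\rangle$, which follows from the flow identity. ∎

Now let $P'$ be another kernel with $P'1=P1$, and put $h^2(s,a)=\sum_{s'}(\sqrt{P'}-\sqrt P)^2$. Subtracting $W(s)$ and writing $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$ gives
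$$|(P'-P)W|\le2h\sqrt{\Gamma_PW}+2\|W\|_\infty h^2.\tag{5}$$

**Lemma 4.** *Let $d,d'$ be the occupancies of $\pi$ under $P,P'$ from the same initial distribution, and let $\eta=\langle d,h^2\rangle$.*

- *(a) If $f\ge0$ has value at most $B$ under $(\pi,P')$, then $\langle d',f\rangle\le2\langle d,f\rangle+16B\eta$.*
- *(b) $\Delta(d,d')\le96H\eta$.*

*Proof.* Let $f$ be any function whose value $W$ under $(\pi,P')$ has $\|W\|_\infty\le B$. By the flow identity,
$$\langle d'-d,f\rangle\le E:=\gamma\langle d,|(P'-P)W|\rangle.$$
Let $Y$ be the left side of Lemma 3. By (5), $E\le2\sqrt{\eta Y}+2B\eta$. Lemma 3 then gives
$$Y\le2\langle d,Wf\rangle+2BE\le2\langle d,Wf\rangle+Y/2+12B^2\eta,$$
so $Y\le4\langle d,Wf\rangle+24B^2\eta$.

For (a), this yields $E\le4\sqrt{B\eta\langle d,f\rangle}+12B\eta\le\langle d,f\rangle+16B\eta$.

For (b), take $f=(d'-d)/(d'+d)$ and $B=H$. Then $\langle d,f^2\rangle\le\Delta=\langle d'-d,f\rangle$, so $4\langle d,Wf\rangle\le Y/2+8H\Delta$. Hence $Y\le16H\Delta+48H^2\eta$, and
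$$\Delta\le8\sqrt{H\eta\Delta}+16H\eta\le\Delta/2+48H\eta.\qquad∎$$

### A.2 Proof of Theorem 1

In Steps 1–5, $q$ is any fixed distribution with $q\ge e^{-L}$, and $F$ denotes $F_\alpha$ with $q$ in place of $d^E$. In Steps 1–4, we fix $\kappa$ in the grid, and hidden constants do not depend on $C_0$.

**Step 1: the bias of the leak.** Put $\varepsilon(s,a)=\kappa/(n(s,a)+\kappa)$ and $\bar T=\mathbb E\hat T=(1-\varepsilon)T$. Let $\hat d^\pi,\bar d^\pi$ be the occupancies under $\hat T,\bar T$ started from $\mu$. Their state marginals lie in $[e^{-\iota},1]$, as does $q$. Thus Lemma 1(b) applies to any two of these vectors.

Write $\hat\ell(\pi),\bar\ell(\pi)$ for the lost masses. In either model, the flow identity gives
$$\ell=1-|d|=\gamma H\langle d,\varepsilon\rangle\ge\gamma\min\varepsilon\ge\tau.$$
Note that $\bar\ell(\pi)$ is nondecreasing in $\kappa$. We claim that
$$\bar\ell(\pi)\le\frac{2H\kappa}{n_\pi},\qquad\|\bar d^\pi-d^\pi\|_1\le3\bar\ell(\pi),\qquad\big|\Psi(\bar d^\pi,q)+\alpha\langle\bar d^\pi,k_\pi\rangle-F(\pi)\big|\le6\iota\bar\ell(\pi).\tag{6}$$

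For the first bound, the initial component $\tau q$ loses at most $\tau\le1/n_\pi$, and the other component loses at most $\gamma H\langle d^\pi,\varepsilon\rangle\le H\kappa/n_\pi$. For the second, changing $\mu_0$ to $\mu$ moves the occupancy by at most $2\tau$, and the leak then only removes mass. For the third, if $y\in[e^{-\iota},1]$ and $x\in[0,1]$, convexity puts the difference quotient of $x\log x$ between $x$ and $y$ in $[-\iota,1]$. Since $0\le\alpha k_\pi-\log q\le2L$, the objective changes by at most $2\iota\|\bar d^\pi-d^\pi\|_1$.

**Step 2: a reference problem.** We compare (4) with a population problem in which lost mass has the slightly higher price $c+1$. Let
$$z_\pi=\alpha k_\pi+(c+1)\gamma H\varepsilon_\pi,\qquad\bar G(\pi)=\Psi(\bar d^\pi,q)+\langle\bar d^\pi,z_\pi\rangle,$$
and define $\hat G$ likewise with $\hat d^\pi$. Then $J_\kappa=\min(\hat G-\hat\ell)$. Let $\pi_0$ minimize $\bar G$, with value $K_\kappa\ge0$ and occupancy $d_0=\bar d^{\pi_0}$. Put $r_0=\log(d_0/q)$.

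Let $V$ be the fixed point of the contraction $V\mapsto\min_\pi[r_0+z_\pi+\gamma(\bar TV)_\pi]$, where the minimum is taken statewise. Define
$$g_\pi=r_0+z_\pi+\gamma(\bar TV)_\pi-V\ge0.$$
Under $(\pi,\bar T)$, the value of $\gamma\varepsilon_\pi$ is at most $1$, because it is a lost mass. Hence the value of $r_0+z_\pi$ has absolute value $\lesssim H\iota$ for every $\pi$. The same bound follows for $V$ and for the value of $g_\pi$.

Set $\bar D(\pi)=\Psi(\bar d^\pi,d_0)+\langle\bar d^\pi,g_\pi\rangle$, define $\hat D$ likewise, and let $\xi=\gamma(\hat T-\bar T)V$. Then
$$\bar G(\pi)=K_\kappa+\bar D(\pi),\qquad\hat G(\pi)=K_\kappa+\hat D(\pi)+\langle\hat d^\pi,\xi\rangle.\tag{7}$$
Indeed, $\Psi(d,q)=\Psi(d,d_0)+\langle d,r_0\rangle+1-|d_0|$. Together with the flow identity, this gives (7) with $1-|d_0|+(1-\gamma)\mathbb E_\mu V$ in place of $K_\kappa$.

To identify this constant, mix $d_0$ with the occupancy of a policy having $g_\pi=0$, giving the latter weight $t$. The functional $\langle d,g_\pi\rangle$ is convex in the state-action occupancy, so the mixture has $\bar D\le(1-t)\bar D(\pi_0)+O(t^2)$. Minimality forces $\bar D(\pi_0)=0$. This proves (7) and shows $g_{\pi_0}=0$.

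For $\alpha>0$, the Gibbs variational formula now gives $g_\pi(s)=\alpha\,\mathrm{KL}(\pi(\cdot|s)\|\pi_0(\cdot|s))$.

**Step 3: concentration.** Let $\rho=S\iota/\kappa\le1/(C_0\iota^3)$, and let $h$ be as in (5) for $\hat T,\bar T$. The function $V$ does not depend on the sampled next states. Apply Lemma 2 to each $n(s,a,s')$ and Bernstein's inequality to $V$. With probability at least $1-\delta/2$, for all pairs and all grid values,
$$h^2\lesssim\rho\varepsilon,\qquad|\xi|\lesssim\sqrt{\iota\varepsilon\,\Gamma_{\bar T}V/\kappa}+H\iota^2\varepsilon/\kappa.$$
We work on this event. Since $\Gamma_{\bar T}V\le2\Gamma_{\hat T}V+8\|V\|_\infty^2h^2$ and $\Gamma_{\bar T}V\le4\|V\|_\infty^2$,
$$|\xi|\lesssim\sqrt{\iota\varepsilon\,\Gamma_{\hat T}V/\kappa}+H\iota\rho\varepsilon,\qquad\xi^2\lesssim H^2\iota^3\varepsilon/\kappa.\tag{8}$$

In either model, $H\langle d,h^2\rangle\lesssim\rho\ell$. For large $C_0$, Lemma 4(a) with $f=\gamma\varepsilon_\pi$, used in both directions, gives $\hat\ell/3\le\bar\ell\le3\hat\ell$ for every policy. Lemma 4 also gives
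$$\Delta(\hat d^\pi,\bar d^\pi)\lesssim\rho\hat\ell(\pi),\qquad\langle\bar d^\pi,g_\pi\rangle\le2\langle\hat d^\pi,g_\pi\rangle+O(\iota\rho\hat\ell(\pi)).$$
By Lemma 1, $\Psi(\bar d^\pi,d_0)\le24\iota\Delta(\bar d^\pi,\hat d^\pi)+48\iota\Psi(\hat d^\pi,d_0)$ and $\hat D(\pi_0)\le6\iota\Delta(\hat d^{\pi_0},d_0)$. Therefore
$$\bar D(\pi)\le48\iota\hat D(\pi)+\bar\ell(\pi),\qquad\hat D(\pi_0)\le\hat\ell(\pi_0)/8.\tag{9}$$

We next bound $x=\langle\hat d^\pi,|\xi|\rangle$ for an arbitrary $\pi$, which we drop from the notation. Apply Lemma 3 to $V$ under $\hat T$, using
$$(V-\gamma\hat TV)_\pi=r_0+z_\pi-g_\pi-\xi_\pi,\qquad2Vr_0\le(1-\gamma)V^2+Hr_0^2.$$
This gives
$$\gamma\langle\hat d,\Gamma_{\hat T}V\rangle\le H\langle\hat d,r_0^2\rangle+2\|V\|_\infty\big(\langle\hat d,z_\pi+g_\pi\rangle+x\big).$$
Since $r_0=\log(\hat d/q)-\log(\hat d/d_0)$, Lemma 1(b) gives $\langle\hat d,r_0^2\rangle\le24\iota^2(\hat G+\hat D)$. Also $\hat D\le\hat G+x$ by (7). Thus $\langle\hat d,\Gamma_{\hat T}V\rangle\lesssim H\iota^2(\hat G+x)$.

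Now (8) and Cauchy–Schwarz give $x\lesssim\sqrt{\iota^3(\hat G+x)\hat\ell/\kappa}+\iota\rho\hat\ell$. By AM–GM, $x\le\hat\ell/8+\frac\theta2(\hat G+x)$, where $\theta=C_1\iota^3/\kappa$ for an absolute $C_1$. Take $C_0\ge194C_1$, so that $194\iota\theta\le\beta_\kappa\le1$. Then, for every $\pi$,
$$\langle\hat d^\pi,|\xi|\rangle\le\hat\ell(\pi)/4+\theta\hat G(\pi).\tag{10}$$

**Step 4: guarantees for one $\kappa$.** Write $\pi_1=\hat\pi_\kappa$, $\hat\ell_i=\hat\ell(\pi_i)$, $\hat D_i=\hat D(\pi_i)$ and $\bar\ell_1=\bar\ell(\pi_1)$, and drop the subscript $\kappa$. We show
$$J\le(1+\beta)K,\tag{11}$$
$$F(\pi_1)+\iota\bar\ell_1\le(1+\beta)J,\tag{12}$$
$$F(\pi_1)+\iota\bar\ell_1\le K\quad\text{if $\kappa$ is large.}\tag{13}$$

*Proof of (11).* By (7), (9) and (10), $(1-\theta)\hat G(\pi_0)\le K+\frac38\hat\ell_0$. Hence $J\le\hat G(\pi_0)-\hat\ell_0\le(1+2\theta)K$.

*Proof of (12).* We have $\hat G(\pi_1)=J+\hat\ell_1\le2J$. So (7) and (10) give
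$$K+\hat D_1\le(1+2\theta)J+2\hat\ell_1.$$
Since $K\ge(1-2\theta)J$, it follows that $\hat D_1\le2\hat\ell_1+4\theta J$. By (7) and (9),
$$\bar G(\pi_1)\le(1+194\iota\theta)J+295\iota\bar\ell_1.$$
On the other hand, (6) gives $\bar G(\pi_1)\ge F(\pi_1)+494\iota\bar\ell_1$.

*Proof of (13).* Optimality of $\pi_1$ and (7) give
$$\hat D_1\le\hat D_0+\hat\ell_1-\hat\ell_0+\langle\hat d^{\pi_0}-\hat d^{\pi_1},\xi\rangle.$$
By the chain rule and $\alpha\le1$, the divergence $\Psi(\hat d^{\pi_i},d_0)$ taken over state-action pairs is at most $\hat D_i/\alpha$. So, over pairs, $\Delta(\hat d^{\pi_0},\hat d^{\pi_1})\le8(\hat D_0+\hat D_1)/\alpha$. Lemma 1, (8) and $\alpha\kappa\ge C_0H\iota^4$ bound the inner product by
$$O\Big(\sqrt{\tfrac{H\iota^3}{\alpha\kappa}(\hat D_0+\hat D_1)(\hat\ell_0+\hat\ell_1)}\Big)\le\tfrac12(\hat D_0+\hat D_1+\hat\ell_0+\hat\ell_1).$$
Thus $\hat D_1\le3\hat\ell_1+3\hat D_0-\hat\ell_0\le9\bar\ell_1$. By (7) and (9), $\bar G(\pi_1)\le K+433\iota\bar\ell_1$. The lower bound on $\bar G(\pi_1)$ above gives (13).

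Finally, for any policy $\sigma$, put $e_\kappa(\sigma)=F(\sigma)+510\iota\bar\ell(\sigma)-K$. By (6) and (7), $e_\kappa(\sigma)\ge\bar D(\sigma)+\bar\ell(\sigma)\ge0$. Using $\Delta(x,y)\le\|x-y\|_1$, (6) and Lemma 1(a), we get $\Delta(d^\sigma,d_0)\le12e_\kappa(\sigma)$. Hence
$$\Delta(d^\pi,d^\sigma)\le48\big(e_\kappa(\pi)+e_\kappa(\sigma)\big).\tag{14}$$

**Step 5: selection.** The constant $C_0$ is now fixed. Let $\beta'_\kappa=\beta_\kappa$ for small $\kappa$, and $\beta'_\kappa=0$ for large $\kappa$. For every grid value $\kappa$,
$$F(\hat\pi)+\iota\bar\ell_{\hat\kappa}(\hat\pi)+\beta'_{\hat\kappa}J_{\hat\kappa}\le(1+23\beta'_\kappa)K_\kappa.\tag{15}$$
To see this, note that by (11) the score of $\kappa$ is at most $(1+2\beta'_\kappa)(1+\beta'_\kappa)K_\kappa$. There are three cases.

- If $\hat\kappa$ is small, (12) bounds the left side by the score of $\hat\kappa$.
- If $\hat\kappa=\kappa$ is large, (15) is (13).
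- If $\hat\kappa>\kappa$ is large, (12) bounds the left side by $(1+\beta_\kappa)^2$ times the score of $\hat\kappa$.

Fix a comparator $\pi$, and put
$$t=\iota^{3/2}\sqrt{\frac{F(\pi)n_\pi}H},\qquad r=\iota^5\left[\frac{SH}{n_\pi}+\min\left\{\sqrt{\frac{HF(\pi)}{n_\pi}},\frac{H^2}{\alpha n_\pi}\right\}\right].$$
Let $\kappa$ be the first grid value that is large or at least $t$. It exists because $t\le\iota^2\sqrt{N+1}$. Then $\kappa\lesssim S\iota^4+\min\{t,H\iota^4/\alpha\}$, so (6) gives $\iota\bar\ell_\kappa(\pi)\le2\iota H\kappa/n_\pi\lesssim r$.

If $\kappa$ is small, then $t\le\kappa$ and $\beta_\kappa F(\pi)=C_0\iota Ht^2/(\kappa n_\pi)\lesssim r$. Since $e_\kappa(\pi)\ge0$, the right side of (15) is therefore at most $K_\kappa+C_2r\le F(\pi)+C_3r$, for absolute $C_2,C_3$. Thus
$$y:=F(\pi)+C_3r-F(\hat\pi)\ge\iota\bar\ell_{\hat\kappa}(\hat\pi)+\beta'_{\hat\kappa}J_{\hat\kappa}\ge0.$$

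Let $\kappa'=\min(\kappa,\hat\kappa)$. If $\kappa'=\kappa$, then $F(\hat\pi)-K_{\kappa'}\le C_2r$. Otherwise $\hat\kappa$ is small, and (11)–(12) give $F(\hat\pi)-K_{\kappa'}\le2\beta_{\hat\kappa}J_{\hat\kappa}\le2y$.

Since $F(\pi)\le F(\hat\pi)+y$ and the leak is monotone in $\kappa$, we obtain $e_{\kappa'}(\pi)+e_{\kappa'}(\hat\pi)\lesssim y+r$. By (14), there is an absolute $c_0>0$ with
$$F(\hat\pi)+c_0\Delta(d^\pi,d^{\hat\pi})\le F(\pi)+O(r).\tag{16}$$

**Step 6: the expert sample.** By Lemma 2, with probability at least $1-\delta/2$, we have $|\sqrt{M(s)}-\sqrt{Md^E(s)}|\le\sqrt u$ for all $s$. Then $\hat q\le d^E$ and $q\ge e^{-L}$. Condition on such an expert sample and apply Steps 1–5.

Let $\zeta=\log(d^E/\hat q)\in[0,L]$. Where $Md^E\ge16u$, we have $\zeta\le8\sqrt{u/(Md^E)}$. Elsewhere $1+Md^E\lesssim\iota$. Hence
$$X:=\langle d^\pi,\zeta^2\rangle\lesssim\iota^3/m_\pi.$$
For every policy $\sigma$, $F(\sigma)=F_\alpha(\sigma)+\langle d^\sigma,\zeta\rangle+\log|\hat q|$. With $\Delta=\Delta(d^\pi,d^{\hat\pi})$, (16) and Lemma 1 give
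$$F_\alpha(\hat\pi)-F_\alpha(\pi)\le O(r)-c_0\Delta+\sqrt{2\Delta X}\lesssim r+X.$$

It remains to express $r$ through $F_\alpha(\pi)$. We have
$$\log|\hat q|\le\langle d^E,e^{-\zeta}-1\rangle\le\langle d^E,-\zeta+\zeta^2/2\rangle.$$
Since $\Delta(d^\pi,d^E)\le2F_\alpha(\pi)$, Lemma 1 gives $\langle d^\pi-d^E,\zeta\rangle\le F_\alpha(\pi)+X$ and $\langle d^E,\zeta^2\rangle\le2X+4L^2F_\alpha(\pi)$. So $F(\pi)\lesssim\iota^2F_\alpha(\pi)+X$. Substituting this into $r$ and using $\sqrt{HX/n_\pi}\lesssim\iota^{3/2}(1/m_\pi+H/n_\pi)$ proves the theorem. ∎

### A.3 Proof of Theorem 2

The program is convex with affine constraints, and the occupancy of $\pi^O$ is feasible and strictly positive. Hence strong duality holds and the dual optimum is attained. The Lagrangian is
$$c-(1-\gamma)\mathbb E_\mu V+\Psi(d,q)-\big\langle d,\ c+\gamma\hat TV-V-\alpha k_\pi\big\rangle.$$
Minimizing over $\pi(\cdot|s)$ turns the last term into $-\langle d,c+\mathsf A_V\rangle$, with the stated Gibbs minimizer when $\alpha>0$. Next, $\min_{d\ge0}[\Psi(d,q)-\langle d,y\rangle]=1-\mathbb E_qe^y$, attained only at $d=qe^y$. Take $y=c+\mathsf A_V$ and maximize over $V$. When $\alpha=0$, the objective depends only on the state marginal. ∎

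### A.4 Proof of Theorem 3

**Upper bound.** Let $(\cdot,\cdot)$ be the $L^2(d^O)$ inner product, $w=1+R+\Lambda V^*$, and $b=1+\|R\|$. For all $U$, the definition of $V^*$ and the flow identity give
$$(w,\Lambda U)=-(1-\gamma)\mathbb E_{\mu_0}U=(1,\Lambda U).$$
So $w-1$ is the projection of $R$ onto the orthogonal complement of the range of $\Lambda$. In particular, $\|w\|\le b$ and $\|\Lambda V^*\|\le b$. Lemma 3, whose right side is at most $2\|U\|\|\Lambda U\|$, gives
$$\|U\|_\infty\le\frac{2H\|\Lambda U\|}{\sqrt{D_{\min}}},\qquad\langle d^O,\Gamma_TU\rangle\le2H\|\Lambda U\|^2.\tag{17}$$
Let $U_s=(\Lambda^\top D\Lambda)^{-1}e_s$, so that $U(s)=(\Lambda U,\Lambda U_s)$ for all $U$. Taking $U=U_s$ in (17) gives $\|\Lambda U_s\|\le2H/\sqrt{D_{\min}}$.

Let $\hat\Lambda=\Lambda+E$ be the empirical operator, and put $\omega=\sqrt{H\lambda/n}\le\sqrt{D_{\min}/(CS)}$. With probability at least $1-\delta$, both of the following hold.

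- By Lemma 2, $h^2\lesssim S\lambda/n$ at every pair. Then (5) and (17) give $\|EU\|\le\nu\|\Lambda U\|$ for all $U$, where $\nu\lesssim\sqrt S\omega+S\omega^2/\sqrt{D_{\min}}\lesssim\sqrt S\omega$. For large $C$, $\nu\le1/2$.
- For the fixed functions $U=V^*$ and $U=U_s$, Bernstein's inequality gives $|EU|\lesssim\sqrt{\lambda\Gamma_TU/n}+\lambda\|U\|_\infty/n$ at every pair. By (17), $\|EU\|\lesssim\omega\|\Lambda U\|$.

Put $Z=\hat V-V^*$. Subtracting the normal equations gives
$$(\hat\Lambda Z,\hat\Lambda U)=-(w,EU)-(EV^*,\hat\Lambda U).$$
Taking $U=Z$ yields $\|\Lambda Z\|\lesssim b\nu$. Taking $U=U_s$ yields
$$|Z(s)|\le|(\hat\Lambda Z,\hat\Lambda U_s)|+3\nu\|\Lambda Z\|\|\Lambda U_s\|\lesssim b(\omega+S\omega^2)\frac H{\sqrt{D_{\min}}}.$$
Since $D_{\min}\le1/S$, we have $S\omega\le1$, and the bound follows.

**Lower bound.** Start at a state $o$, and let $x_+,x_-,y,z$ be absorbing. Fix an unknown sign $\vartheta$, and numbers $p\le1/8$ and $\eta\le1/2$. At $o$, action $a=\pm1$ stays with probability $\gamma$. Conditional on leaving, it goes to $x_a$ with probability $1/2$, to $z$ with probability $p(1+a\vartheta\eta)$, and otherwise to $y$.

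Under the uniform behavior policy, $d^O$ does not depend on $\vartheta$, and $D_{\min}=\gamma p/(2+2\gamma)$. Choose $p$ to give the prescribed $D_{\min}$. Let $d^E(x_\pm)=(1\pm\frac12)d^O(x_\pm)$, and $d^E=d^O$ elsewhere.

The orthogonal complement of the range of $\Lambda$ has dimension five. By the flow equations, it contains the vector
$$v(o,a)=a,\qquad v(x_\pm)=\pm1,\qquad v(z)=\vartheta\eta,\qquad v(y)=-\frac{\vartheta\eta p}{1/2-p}.$$
It also contains four vectors that are odd in the action, one supported at each absorbing state. These four are orthogonal to $v$ and $R$. Hence $w-1=tv$, where $t=(R,v)/\|v\|^2\ge1/12$.

At $z$, this gives $V^*(z)=-Ht\vartheta\eta$. The two data laws have KL-divergence $\lesssim np\eta^2/H$. Taking $\eta$ to be a small constant times $\sqrt{H/(np)}$ makes their total variation distance at most $1/2$. Any estimator then errs by at least $H\eta/12$ with probability at least $1/4$ for one of the signs. ∎

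### A.5 Proof of Theorem 4

We give two families and use the one with the larger bound. Let $c_1\le1/16$ be a sufficiently small absolute constant.

**The term $1/m+SH/n$.** Let $k=\lfloor(S-2)/2\rfloor\ge S/5$. The states are a start state $o$, states $x_1,\dots,x_{2k}$, and an absorbing state $z$, split into two equal copies if $S$ is odd. Draw independent uniform signs $\vartheta_1,\dots,\vartheta_k$, and put $\vartheta_{k+i}=-\vartheta_i$. Let
$$\eta_1=c_1\sqrt{SH/n},\qquad\eta_2=c_1/\sqrt m,\qquad\eta=\eta_1+\eta_2\le1/8.$$
At $o$, both actions stay with probability $\gamma$ and go to $x_i$ with probability $(1-\gamma)(1+\vartheta_i\eta_1)/(2k)$. At $x_i$, one action stays and the other leaves for $z$. For any policy, the flow equations give
$$d^\pi(o)=\frac1{1+\gamma},\qquad d^\pi(x_i)=q_0(1+\vartheta_i\eta_1)\frac{3/2}{y_i},$$
where $q_0=\gamma/(3k(1+\gamma))\ge1/(9k)$ and $y_i=1+\gamma H\pi(\text{leave}|x_i)$.

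Set $d^E(o)=1/(1+\gamma)$ and $d^E(x_i)=q_0(1-\vartheta_i\eta_2)$, with the remaining mass on $z$. Let $\pi^O$ have $y_i=3/2$ and be uniform elsewhere. Use $n$ transitions per pair and $M=Sm$ expert states.

The comparator takes $y_i=\frac32(1+\vartheta_i\eta_1)/(1-\vartheta_i\eta_2)$ and agrees with $\pi^O$ elsewhere. It matches $d^E$ exactly, so $m_\pi\ge m$, and clearly $n_\pi\ge n$. Since $|y_i-3/2|\le2\eta$, bounding KL by $\chi^2$ gives $F_\alpha(\pi)\le32\alpha\eta^2/H\le\bar F$.

Flipping one sign changes the data law by a KL-divergence $\lesssim n\eta_1^2/(Hk)+M\eta_2^2/k\lesssim c_1^2$. So for each $i\le k$, the learner has $\vartheta_i(y_i-3/2)\le0$ with probability at least $1/4$. In that case $x_i$ contributes at least $q_0\eta^2/3$ to $\Psi(d^{\hat\pi},d^E)$. All contributions are nonnegative, so
$$\mathbb EF_\alpha(\hat\pi)-F_\alpha(\pi)\ge\frac{\eta^2}{108}-\frac{32\eta^2}H\gtrsim\frac1m+\frac{SH}n.$$

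**The minimum term.** We may assume $\bar F\ge H/n$, since otherwise this term is at most $H/n$. Start at $o$ with probability $p=\bar F/2$, and otherwise uniformly at one of $S-3$ absorbing states. At $o$, action $a=\pm1$ leads to an absorbing state $x$ with probability $(1+a\vartheta\eta)/2$, and otherwise to an absorbing state $y$. Here $\vartheta$ is an unknown sign.

Let $d^E(x)=3\gamma p/4$ and $d^E(y)=\gamma p/4$. Elsewhere let $d^E$ equal the occupancy, which does not depend on the policy. Let $\pi^O$ be uniform.

Give each action at $o$ exactly $n'=\lceil n\bar F/H\rceil\le2n\bar F/H$ samples, and every other pair $2n$ samples. Since $d^\pi(o)=p/H$, every policy has $n_\pi\ge n$. Take $M$ large enough that every policy has $m_\pi\ge m$; the expert sample carries no information about $\vartheta$. Put $\eta=c_1/\sqrt{n'}$.

Let $t=\pi(+1|o)-\pi(-1|o)$ and $\phi(v)=\mathrm{KL}(\mathrm{Ber}(\frac{1+v}2)\|\mathrm{Ber}(\frac12))\in[0,v^2]$. Then
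$$F_\alpha(\pi)\ge f(t):=\gamma p\Big[\phi(t\eta)-\tfrac{\log3}2\vartheta t\eta+\tfrac12\log\tfrac43\Big]+\frac{\alpha p}H\phi(t),$$
with equality when $\pi$ is uniform away from $o$. Take the comparator to be a minimizer of $F_\alpha$, whose value is at most $f(0)\le\bar F$.

If $\vartheta t\le0$, then $f(t)\ge f(0)$. For $v=\min\{1,H\eta/(16\alpha)\}$,
$$f(0)-f(\vartheta v)\ge p\Big(\frac{v\eta}8-\frac{\alpha v^2}H\Big)\ge\frac{pv\eta}{16}\gtrsim\min\left\{\sqrt{\frac{H\bar F}n},\frac{H^2}{\alpha n}\right\}.$$
The two data laws have KL-divergence $\lesssim n'\eta^2=c_1^2$. Hence, for one of the signs, the learner has $\vartheta t\le0$ with probability at least $1/4$.

In both families, all entries of $d^E$ and $\pi^O$ are $\gtrsim1/n$, so $L=O(\log n)$. ∎
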